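# Idle Ties and the Exact Regret of Learning Fair Division from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates $T$ items online, observes only the noisy utility of each recipient, and competes with the optimal Nash social welfare. Yamada et al. (2024) showed that the worst-case regret is $\tilde\Theta(\sqrt T)$ and left open the regret of their algorithm DA-UCB. We determine how far $\sqrt T$ can be improved on each market. The answer depends on *idle ties*, where an agent is indifferent at equilibrium prices to an item type that no equilibrium gives her. DA-UCB has regret $\Theta(T^{1/3}\log^{2/3}T)$ on every market with an idle tie, and polylogarithmic regret on every other market. The best regret of a consistent algorithm is $(C^*(v)+o(1))\log T$ on every market $v$, for an explicit $C^*(v)$, and one algorithm attains it while keeping the $\tilde O(\sqrt T)$ guarantee. However, regret $R$ at an idle tie forces regret $\Omega(\sqrt{T/R})$ on a nearby market. The local minimax regret is $\Theta(1)$, $\tilde\Theta(T^{1/3})$ or $\tilde\Theta(\sqrt T)$, according to the graph of ties.

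## 1 Introduction

Food banks and crowdsourcing platforms must assign items as they arrive, and often learn what an item was worth only from its recipient. Yamada et al. (2024) modeled this as a linear Fisher market with bandit feedback, with regret measured in Nash social welfare (NSW). They proved an $\Omega(\sqrt T)$ lower bound and matched it, up to logarithms, with a restarted algorithm. Their empirically best algorithm, DA-UCB, feeds upper confidence bounds into dual averaging (DA). They asked for a bound on its regret.

Their lower bound perturbs a market in which all values are equal. This paper asks what can be achieved on the other markets. A small example shows that the answer differs from that for ordinary bandits.

**Example 1** (A generalist and a specialist). Two agents of equal weight share two equally frequent item types. Agent 1 has values $(1/2,1/2)$ and agent 2 has values $(1/4,1/2)$. The unique optimal allocation gives type $i$ to agent $i$, and both types have price 1. Agent 1 is indifferent between the types but receives none of type 2. We call this an *idle tie*. On this fixed market, DA-UCB has regret $\Theta(T^{1/3}\log^{2/3}T)$, while about $0.96\log T$ is optimal.

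We make three contributions. First, we give lower bounds at every market. These include the exact coefficient of $\log T$, and a trade-off between the regret at an idle tie and the regret near it. Second, we determine the regret of the unmodified DA-UCB. Third, we give an algorithm that attains the logarithmic lower bound with no nondegeneracy assumption. To our knowledge, no rate below $\sqrt T$ was previously known in this model.

We now turn to other related work. With observed values, Gao et al. (2021) applied DA (Xiao, 2009) to Fisher markets, and Yang et al. (2026) obtain $\tilde O(1/T)$ time-averaged welfare regret. Procaccia et al. (2024) and Schiffer and Zhang (2025) give worst-case bandit bounds for utilitarian welfare under fairness constraints. Our problem is a contextual bandit with concave rewards (Agrawal and Devanur, 2014), for which Do et al. (2022) leave problem-dependent bounds open.

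The closest fast rates are those of Berthet and Perchet (2017). They assume either a vertex optimum with strict gaps or an interior optimum of a strongly convex loss. An idle tie is the case between these two. They also prove a $T^{1/3}$ lower bound, in cumulative units, for a different model in which an action reveals another action's gradient. Our gaps $\Delta_e$ are analogous to the Lagrangian gaps of Sankararaman and Slivkins (2021). The logarithmic lower bound follows the method of Lai and Robbins (1985). The warm-up and recovery steps of our algorithm follow Lattimore and Szepesvári (2017), who showed that optimism can have a suboptimal coefficient of $\log T$ in linear bandits. Here it loses a power of $T$.

## 2 Problem setup

There are $n\ge2$ agents with weights $B_i>0$ summing to one, and $m$ item types. In round $t$, a type $j(t)$ is drawn independently from a distribution $s$ of full support. The planner sees it and chooses an agent $i(t)$, thereby *playing* the pair $e(t)=(i(t),j(t))$. That agent obtains an observed Bernoulli utility with mean $v_{e(t)}$.

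A *market* is a matrix $v\in\mathcal V=(l,1)^{n\times m}$, where $l>0$. The planner knows $T$, $B$ and $l$. Our lower bounds also allow her to know $s$. Let $U_i(t)$ be agent $i$'s total utility and $N_e(t)$ the number of plays of $e$ after $t$ rounds. We omit $t$ when $t=T$.

Write $f(u)=\prod_iu_i^{B_i}$. For a matrix $y$, let $u_i(y)=\sum_jv_{ij}y_{ij}$, and let $\mathrm{col}(y)$ be its vector of column sums. An *allocation* is a matrix $y\ge0$ with $\mathrm{col}(y)=s$. The optimal NSW and the expected regret are
$$W=W(v,s)=\max_yf(u(y)),\qquad R_T(v)=TW-\mathbb E f(U).$$
This is the program of Eisenberg and Gale (1959). Its optimal utility vector $u^*$ is unique. The KKT conditions say that $y$ is optimal exactly when each type $j$ goes only to maximizers of $B_iv_{ij}/u_i(y)$. Define multipliers, prices, gaps and thresholds by
$$\beta_i^*=B_i/u_i^*,\quad p_j=\max_i\beta_i^*v_{ij},\quad \Delta_{ij}=p_j-\beta^*_iv_{ij},\quad\theta_{ij}=p_j/\beta_i^* .$$
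An optimal $y$ satisfies $\sum_jp_jy_{ij}=B_i$. Hence $\sum_js_jp_j=1$ and $B_i\le\beta_i^*\le1/l$.

The *ties* $E=\{e:\Delta_e=0\}$ form a bipartite graph on agents and types. Let $P\subseteq E$ be the set of pairs used by some optimal allocation. The ties in $E\setminus P$ are *idle*. With $d$ denoting the Bernoulli KL divergence, put
$$C^*(v)=W\sum_{e\notin E,\ \theta_e<1}\frac{\Delta_e}{d(v_e,\theta_e)} .$$

Throughout, $L=\log T$. Positive constants $c,C$ depend only on $n,m,B,s,l$ and the parameter $\delta_0$ below. A subscript indicates further dependence.

## 3 Dual Averaging with Upper Confidence Bounds

We recall DA-UCB from Yamada et al. (2024). Let $\hat v_{e,N}$ be the mean of the first $N$ samples of $e$. In round $t$, a pair with $N=N_e(t-1)$ samples has index
$$\tilde v_e(t)=\min\Big\{1,\ \hat v_{e,N}+\sqrt{\log t/(2N)}\Big\},$$
or 1 if $N=0$. The item goes to an agent with the largest bid $\beta_i(t)\tilde v_{i,j(t)}(t)$. The winner's index is added to her virtual utility $\tilde U_i$, and
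$$\beta_i(t+1)=\mathrm{Proj}_{[B_i/(1+\delta_0),\,(1+\delta_0)/l]}\big(B_it/\tilde U_i(t)\big).$$
Here $\delta_0>0$, and $\beta_i(1)$ is the upper endpoint of the interval.

## 4 Proposed Method

Identify-then-Track (ItT) first learns $E$ and $P$, and then allocates along $P$ only. A test protects it against markets whose gaps are too small to identify.

Let $\eta=L^{-1/5}$, $\zeta=\eta^{1/3}$ and $t_k=2^k\lceil\sqrt T\rceil$. If type $j$ has arrived $a_j(t)$ times after $t$ rounds, set $\hat s_j=(a_j(t)+1)/(t+m)$. For a pair with $N$ samples, set
$$\hat v_e=\hat v_{e,N},\qquad v_e^-=\hat v_{e,N}-\sqrt{L/N},\qquad v_e^+=\min_{1\le r\le N}\max\{q\le1:\ r\,d(\hat v_{e,r},q)\le L+2\log r\}.$$
The last is a KL upper confidence bound (Garivier and Cappé, 2011). All three are projected onto $[l,1]$. For $N=0$ they equal $1$, $l$ and $1$.

**Algorithm ItT** (stopped at round $T$).

1. Allocate uniformly at random for $\lceil\sqrt L\rceil$ rounds. Compute the thresholds $\hat\theta$ of $(\hat v,\hat s)$, and set $A=\{e:\hat v_e\ge\hat\theta_e-\zeta\}$.
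2. Call $e$ *open* if it has fewer than $L^2$ samples and either $e\in A$ or $v_e^+>\hat\theta_e-2\zeta$. While some pair is open, play an open pair of the arriving type if there is one, and otherwise a pair in $A$.
3. Compute the optimal utilities $\check u$ and thresholds $\check\theta$ of $(v^+,\hat s)$, and set $\hat E=\{e:v_e^+\ge\check\theta_e-\zeta\}$. If $\hat E\not\subseteq A$, let $A$ be all pairs and return to Step 2. Otherwise, put $e$ in $\hat P$ if some $y\ge0$ supported on $\hat E$ has $\mathrm{col}(y)=\hat s$, $y_e\ge\sqrt\zeta$, and $v^+$-utilities within $\zeta$ of $\check u$.
4. Play the least sampled pair of $\hat E$ for the arriving type, until every pair of $\hat E$ has at least $t_0$ samples.
5. For $k=0,1,\dots$:
   - (a) Find positive $\hat\beta,\hat p$ with $\hat\beta_i\hat v_{ij}=\hat p_j$ on a spanning tree of each component of $\hat P$. Scale them so that $\sum\hat s_j\hat p_j=\sum B_i$ on each component.
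   - (b) Among $b\ge0$ supported on $\hat P$ with row sums $B_i$ and column sums $\hat s_j\hat p_j$, maximize $\min_{e\in\hat P}b_e$. Set $x_{ij}=b_{ij}/(\hat s_j\hat p_j)$.
   - (c) Test whether $W(v^+,\hat s)-f\big((\sum_j\hat s_jv^-_{ij}x_{ij})_i\big)\le L^2/\sqrt{t_k}$. If not, or if (a) or (b) is infeasible, run a fresh DA-UCB for all remaining rounds.
   - (d) For an epoch of $t_k$ rounds, give type $j$ to agent $i$ with probability $x_{ij}$.

## 5 Analysis

We begin with lower bounds and then analyze the two algorithms. Full proofs are in the appendices. For a ball contained in $\mathcal V$, write
$$\bar R_T(v,\rho)=\sup_{\|v'-v\|_\infty\le\rho}R_T(v').$$

### 5.1 Regret lower bounds

An algorithm is *consistent* if $R_T(v)=o(T^a)$ for all $v\in\mathcal V$ and $a>0$.

**Theorem 1** (Logarithmic lower bound). *Every consistent algorithm satisfies $\liminf_T R_T(v)/\log T\ge C^*(v)$ on every market.*

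**Theorem 2** (Local lower bounds). *Fix $v$ and $\rho>0$. For all large $T$, every algorithm satisfies the following.*

- *(a) $\bar R_T(v,\rho)\ge c_v$.*
- *(b) If $v$ has an idle tie, then $(R_T(v)+1)(\bar R_T(v,\rho)+1)^2\ge c_vT$. In particular, $\bar R_T(v,\rho)=\Omega(T^{1/3})$.*
- *(c) If $E$ contains a cycle, then $\bar R_T(v,\rho)\ge c_{v,\rho}\sqrt T$.*

*Proof sketch of (b).* An idle tie has zero gap, but playing it $N$ times creates an imbalance that cannot be undone along ties. This costs order $N^2/T$. With $N$ samples, the planner cannot detect an increase of $N^{-1/2}$ in the pair's value, and missing that increase costs order $T/N$. ∎

### 5.2 Convergence of dual averaging

**Lemma 1.** *On every market, DA-UCB satisfies $\mathbb E\|U/T-u^*\|^2\le C(L/T)^{2/3}$.*

*Proof sketch.* Suppose a set of agents is well ahead of all others, relative to $u^*$. It can then win a type that the equilibrium gives to an outsider only through a large confidence bonus, which happens rarely. A maximum principle over sets of agents turns this into a bound for each agent. The indices need not be i.i.d. ∎

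### 5.3 Regret of DA-UCB

**Theorem 3** (Regret of DA-UCB).

- *(a) On every market, $R_T(v)\le C\sqrt{T\log T}$.*
- *(b) If $v$ has an idle tie, then $R_T(v)=\Theta(T^{1/3}\log^{2/3}T)$.*
- *(c) If $v$ has no idle tie, then $R_T(v)=O(\log^5T)$.*
- *(d) If $E$ is a forest, then $\bar R_T(v,\rho)=O(T^{1/3}\log^{2/3}T)$ for small enough $\rho$.*

*Proof sketch of (b).* The multipliers are accurate to order $(L/T)^{1/3}$, so every tie is played until its bonus falls to that level. This takes order $T^{2/3}L^{1/3}$ plays, which on an idle tie cost order $T^{1/3}L^{2/3}$. Lemma 1 leads to the matching upper bound. ∎

### 5.4 Regret upper bound of ItT

**Theorem 4** (Regret of ItT).

- *(a) On every market, $R_T(v)\le(C^*(v)+o(1))\log T$.*
- *(b) On every market, $R_T(v)\le C\sqrt T\log^2T$.*
- *(c) If $E$ is a forest without idle ties, then Steps 4–5 with $\hat E=\hat P=E$ and no test have $\bar R_T(v,\rho)=O(1)$ for small enough $\rho$.*

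### 5.5 Discussion on the rate of regret

The theorems give the following classification. The local minimax regret is the infimum of $\bar R_T(v,\rho)$ over algorithms, for a small fixed $\rho$.

| Graph of ties | Local minimax regret | DA-UCB at $v$ |
|---|---|---|
| Forest, no idle tie | $\Theta(1)$ | polylogarithmic |
| Forest with an idle tie | $\tilde\Theta(T^{1/3})$ | $\Theta(T^{1/3}\log^{2/3}T)$ |
| Cycle, no idle tie | $\tilde\Theta(\sqrt T)$ | polylogarithmic |
| Cycle and an idle tie | $\tilde\Theta(\sqrt T)$ | $\Theta(T^{1/3}\log^{2/3}T)$ |

In every row, the best consistent regret is $(C^*(v)+o(1))\log T$. Thus the hard market in Theorem 1 of Yamada et al. (2024) must vary with $T$, as it does in their proof.

In the second row, no algorithm is optimal in both senses. Logarithmic regret at $v$ forces regret $\Omega(\sqrt{T/\log T})$ nearby, much as Hodges' superefficient estimator loses local minimaxity. ItT and DA-UCB attain the two ends of Theorem 2(b) up to logarithms.

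Yamada et al. compare their problem with the easy class of finite partial monitoring, whose possible minimax rates are $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2014). Locally, the curvature of NSW produces a rate outside that list.

## 6 Conclusion

The $\sqrt T$ regret can be improved to $C^*(v)\log T$ on every market, and no consistent algorithm does better. DA-UCB misses this rate polynomially exactly on markets with an idle tie. We assumed Bernoulli utilities and did not optimize how the other constants depend on $n$ and $m$. The exponent 5 in Theorem 3(c) is also not optimized.

## A Lemmas on Regret and Equilibria

Let $X=\|U-Tu^*\|^2/T$ and $w_i=U_i/(Tu_i^*)$.

**Lemma 2.** *For every algorithm,*
$$W\sum_e\Delta_e\mathbb EN_e+cT\,\mathbb E(w_1-w_2)^2\ \le\ R_T(v)\ \le\ W\sum_e\Delta_e\mathbb EN_e+C\,\mathbb EX,\tag{1}$$
$$\mathbb EX\le C(R_T(v)+1).\tag{2}$$

*Proof.* Let $\bar w=\sum_iB_iw_i$ and $V=\sum_iB_i(w_i-\bar w)^2$. Since $\sum_js_jp_j=1$,
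$$T\bar w=\langle\beta^*,U\rangle=T-\sum_e\Delta_eN_e+M,$$
where $M$ is a sum of $T$ bounded martingale differences. Hence
$$R_T(v)=W\sum_e\Delta_e\mathbb EN_e+TW\,\mathbb E[\bar w-f(w)].$$
Cartwright and Field (1978) proved that
$$\frac{V}{2\max_iw_i}\le\bar w-f(w)\le\frac{V}{2\min_iw_i}.$$
As $w_i\le C$, this gives $\bar w-f(w)\ge cV$. It also gives $\bar w-f(w)\le C\|w-\mathbf 1\|^2$ when $\min_iw_i\ge1/2$, and that bound is trivial otherwise. This proves (1), together with $T\,\mathbb EV\le CR_T(v)$.

For (2), write $\sum_iB_i(w_i-1)^2=V+(1-\bar w)^2$. Then use $\mathbb EM^2\le CT$ and $(\sum_e\Delta_eN_e)^2\le CT\sum_e\Delta_eN_e$. ∎

Strong concavity gives, for $u\in(0,1]^n$,
$$\log f(u)-\log W\le\langle\beta^*,u\rangle-1-c\|u-u^*\|^2.\tag{3}$$

**Lemma 3.**

- *(a) Changing $(v,s)$ by a small $\delta$, with values remaining in $[l,1]$, changes $u^*,\beta^*,\Delta,\theta$ by at most $C\sqrt\delta$.*
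- *(b) For all $y\ge0$ and $e\notin P$, we have $y_e\le C_v(\|\mathrm{col}(y)-s\|+\|u(y)-u^*\|)$.*
- *(c) A real matrix $z$ supported on a forest satisfies $\|z\|\le C(\|\mathrm{col}(z)\|+\|u(z)\|)$.*

*Proof.* (a) Any fixed fractions $y_{ij}/s_j$ give utilities in the two markets that differ by at most $C\delta$. So the new optimal fractions give, in the old market, a vector $u$ with $\log f(u)\ge\log W-C\delta$. Since $\langle\beta^*,u\rangle\le1$, (3) yields $\|u-u^*\|\le C\sqrt\delta$. The other quantities are Lipschitz in $(v,u^*)$.

(b) Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Apply it to the optimal set $\{y\ge0:\mathrm{col}(y)=s,\ u(y)=u^*\}$, on which $y_e=0$.

(c) The entry on the edge at a leaf equals $\mathrm{col}(z)_j$ or $u_i(z)/v_{ij}$. Remove that edge and induct. ∎

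Apply (b) to $y=(N_e/T)_e$. Both $T(\mathrm{col}(y)-s)$ and $Tu(y)-U$ are sums of bounded martingale differences, so (2) gives
$$\mathbb EN_e^2\le C_vT(R_T(v)+1)\qquad\text{for every idle tie }e.\tag{4}$$

## B Proofs on the Lower Bounds

For two markets $v,v'$, the divergence between the laws of the history is $\mathrm{KL}=\sum_e\mathbb E_v[N_e]\,d(v_e,v'_e)$. The Bretagnolle–Huber inequality states that $\mathbb P_v(\mathcal A)+\mathbb P_{v'}(\mathcal A^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $\mathcal A$. Let $D=\|u^*(v)-u^*(v')\|$. Taking $\mathcal A=\{\|U/T-u^*(v)\|\ge D/2\}$ and applying (2) in both markets gives
$$R_T(v)+R_T(v')+2\ge cTD^2\exp(-\mathrm{KL}).\tag{5}$$

### B.1 Proof of Theorem 1

Take $e\notin E$ with $\theta_e<1$, and obtain $v'$ by raising $v_e$ to some $\theta'\in(\theta_e,1)$. An optimal allocation of $v$ has the same utilities in $v'$, but violates the KKT conditions there. So $D>0$.

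Consistency and (5) now give $\mathbb E_v[N_e]\,d(v_e,\theta')\ge(1-o(1))L$. Let $\theta'\downarrow\theta_e$ and sum over $e$ in (1). ∎

### B.2 Proof of Theorem 2

**(a)** Let $\varepsilon=T^{-1/2}$, and obtain $v'$ by multiplying row 1 by $1+\varepsilon$. This multiplies $u_1^*$ by $1+\varepsilon$ and leaves the other optimal utilities unchanged. Also $\mathrm{KL}\le C_v$.

Define $w$ using $u^*(v)$, and let $\mathcal A=\{|w_1-w_2|\ge\varepsilon/8\}$. We may assume $R_T(v')\le1$, so that $\mathbb P_{v'}(w_1<1/2)=O(1/T)$ by (2). On $\mathcal A^c\cap\{w_1\ge1/2\}$, we have $|w_1/(1+\varepsilon)-w_2|\ge\varepsilon/8$. By (1),
$$R_T(v)+R_T(v')\ge c\big(\mathbb P_v(\mathcal A)+\mathbb P_{v'}(\mathcal A^c)-O(1/T)\big)\ge c_v .$$

**(b)** Let $e=(i,j)$ be an idle tie, $r=R_T(v)+1$ and $\varepsilon=(Tr)^{-1/4}\le T^{-1/4}$. Obtain $v'$ by adding $\varepsilon$ to $v_e$.

We claim that $D\ge c\varepsilon$. The multipliers $\beta'$ of $v'$ satisfy
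$$\beta_i'v'_e\ge p_j+B_i\varepsilon-CD,\qquad \beta'_kv_{kj}\le p_j+CD\quad(k\ne i).$$
If $D<c\varepsilon$ for a small enough $c$, an optimal allocation $y'$ of $v'$ therefore has $y'_e=s_j$. Lemma 3(b), applied in $v$, then gives $s_j\le C_v(\varepsilon+D)$. This is false for large $T$, which proves the claim.

By (4), $\mathrm{KL}\le C_v\varepsilon^2\sqrt{Tr}=C_v$. Thus (5) gives $2(\bar R_T(v,\rho)+1)\ge c_vT\varepsilon^2=c_v\sqrt{T/r}$.

**(c)** We first move to a nearby market in which every tie is used. Let $y$ be optimal, and let $\deg(i)$ be the degree of agent $i$ in $E$. For small $\delta>0$, set
$$b_{ij}=(1-\delta)p_jy_{ij}+\delta\frac{B_i}{\deg(i)}\mathbb 1[(i,j)\in E],\qquad q_j=\frac{\sum_ib_{ij}}{s_j},\qquad v^\circ_{ij}=\frac{v_{ij}q_j}{p_j}.$$
Choose $\delta$ so that $\|v^\circ-v\|_\infty\le\rho/2$. In $v^\circ$, the allocation $b_{ij}/q_j$ has utilities $u^*$. Moreover $\beta_i^*v^\circ_{ij}\le q_j$, with equality on $E$, so this allocation is optimal.

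Alternately adding and subtracting a small amount around a cycle of $E$ preserves the row and column sums of $b$. This yields optimal allocations $y^\pm$ of $v^\circ$ with $y_e^+-y_e^-=\kappa>0$ for some pair $e=(i,j)$.

Let $v^\pm$ be $v^\circ$ with $\pm\varepsilon$ added at $e$. Evaluating $y^\pm$ shows that
$$W(v^\pm,s)\ge W(1\pm\varepsilon\beta_i^*y_e^\pm-C\varepsilon^2).$$
The AM–GM inequality gives $f(U)\le W\langle\beta^*,U\rangle$, and $\mathbb E_\pm\langle\beta^*,U\rangle\le T\pm\varepsilon\beta_i^*\mathbb E_\pm N_e$. Hence
$$R_T(v^+)+R_T(v^-)\ge W\varepsilon\beta_i^*\big(\kappa T-\mathbb E_+N_e+\mathbb E_-N_e\big)-CT\varepsilon^2 .$$
Pinsker's inequality gives $\mathbb E_+N_e-\mathbb E_-N_e\le C_v\varepsilon T^{3/2}$. Take $\varepsilon=\kappa/(2C_v\sqrt T)$. ∎

## C Proofs on DA-UCB

### C.1 Concentration

Draw an infinite sample sequence for each pair in advance. Let $\mathcal G$ be the event that, for all $e,j$ and $1\le N,t\le T$,
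$$|\hat v_{e,N}-v_e|\le\sqrt{L/N},\qquad|a_j(t)-s_jt|\le\sqrt{tL}.$$
Let $\pi_j(\tau)=\max_i\beta_i(\tau)\tilde v_{ij}(\tau)$. In this appendix only, $\mathcal G$ also requires that for all $t\le T$,
$$\Big|\sum_{\tau\le t}\Big(\pi_{j(\tau)}(\tau)-\sum_js_j\pi_j(\tau)\Big)\Big|\le C\sqrt{tL}.$$
The Hoeffding and Azuma inequalities give $\mathbb P(\mathcal G^c)\le C/T$, so $\mathcal G^c$ contributes $O(1)$ to (1). All pathwise statements below are on $\mathcal G$.

Let $o_t=\tilde v_{e(t)}(t)-v_{e(t)}$. Then
$$|o_t|\le3\sqrt{L/(N_{e(t)}(t-1)+1)},\qquad\sum_{\tau\le t}|o_\tau|\le C\sqrt{tL}.\tag{6}$$
In particular, $\tilde U(t)$, $U(t)$ and $u(N(t))$ are within $C\sqrt{tL}$ of each other.

Let $\tau_0$ be the last $t\le T$ for which some $e$ and $N\le T$ satisfy
$$\hat v_{e,N}+(1-1/L)\sqrt{\log t/(2N)}<v_e,$$
with $\tau_0=1$ if there is none. This condition is monotone in $t$. Split the range of $N$ into $O(L^2)$ geometric blocks of ratio $1+1/L$. On each block, Hoeffding's maximal inequality bounds the probability of the condition by $t^{-(1-1/L)^2/(1+1/L)}\le C/t$. Therefore
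$$\mathbb P(\tau_0\ge t)\le CL^2/t,\qquad\mathbb E\tau_0\le CL^3,\qquad\mathbb E\tau_0^2\le CL^2T.\tag{7}$$
For $t>\tau_0$ and every pair $e$,
$$\tilde v_e(t)-v_e\ge\frac{c_v}{L\sqrt{N_e(t-1)+1}}>0.\tag{8}$$

Put $S_t=\tau_0+\sqrt{tL}$, and fix an optimal allocation $y$ with support $P$.

### C.2 Two pathwise lemmas

**Lemma 4.** *For all $t\le T$, each of the following is at most $CS_t$:*
$$t\|\beta(t+1)-\beta^*\|^2,\quad|\langle\beta^*,\tilde U(t)\rangle-t|,\quad\sum_e\Delta_eN_e(t),\quad\sum_{\tau_0<\tau\le t}\sum_ey_e(\tilde v_e(\tau)-v_e).$$

*Proof.* Let $\Psi(\beta)=-\sum_iB_i\log\beta_i$ and $\ell_\tau(\beta)=\beta_{i(\tau)}\tilde v_{e(\tau)}(\tau)+\Psi(\beta)$. These functions are Lipschitz and strongly convex on the projection box, and $\beta(t+1)$ minimizes $\sum_{\tau\le t}\ell_\tau$ there. Hence $\|\beta(\tau+1)-\beta(\tau)\|\le C/\tau$.

The be-the-leader inequality (Kalai and Vempala, 2005) states that $\sum_{\tau\le t}\ell_\tau(\beta(\tau+1))\le\sum_{\tau\le t}\ell_\tau(\beta(t+1))$. With strong convexity, it gives
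$$\sum_{\tau\le t}\ell_\tau(\beta(\tau))\le\langle\beta^*,\tilde U(t)\rangle+t\Psi(\beta^*)-ct\|\beta(t+1)-\beta^*\|^2+C(1+\log t).$$
On the other hand, $\ell_\tau(\beta(\tau))=\pi_{j(\tau)}(\tau)+\Psi(\beta(\tau))$. Since $\beta^*$ minimizes $\langle\beta,u^*\rangle+\Psi(\beta)$,
$$\sum_js_j\pi_j(\tau)+\Psi(\beta(\tau))\ge1+\Psi(\beta^*)+g_\tau,\qquad g_\tau=\sum_{i,j}y_{ij}\beta_i(\tau)(\tilde v_{ij}(\tau)-v_{ij}).$$
Combining these bounds with $\mathcal G$ and (6) yields
$$\sum_{\tau\le t}g_\tau+ct\|\beta(t+1)-\beta^*\|^2-C\sqrt{tL}\ \le\ \langle\beta^*,\tilde U(t)\rangle-t\ \le\ -\sum_e\Delta_eN_e(t)+C\sqrt{tL}.$$
We always have $g_\tau\ge-C$, and every term of $g_\tau$ is nonnegative for $\tau>\tau_0$. All four bounds follow. ∎

**Lemma 5.** *Let $t\le T$ and $\gamma>0$, and let $K$ be the number of rounds $r\le t$ with $r\,o_r>\gamma$. Then $\|\tilde U(t)-tu^*\|\le C(\gamma+K+S_t)$.*

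*Proof.* Let $D_i(\tau)=\tilde U_i(\tau)/u_i^*-\tau$. By Lemma 4, the projection is inactive in all rounds $r>t_1=\lceil C(\tau_0+L)\rceil$. Suppose that agent $i$ wins type $j$ in such a round, and that $y_{kj}>0$. Comparing the bids of $i$ and $k$ gives
$$\frac{p_j(1+Co_r)}{r-1+D_i(r-1)}\ge\frac{p_j}{r-1+D_k(r-1)},\quad\text{so}\quad D_i(r-1)-D_k(r-1)\le C_1r\,o_r.\tag{9}$$
Call a round $r\le t$ *exceptional* if $r\le t_1$ or $r\,o_r>\gamma$. There are at most $K+CS_t$ such rounds.

For a set $Z$ of agents, let
$$B(Z)=\sum_{i\in Z}B_i,\qquad D_Z=\sum_{i\in Z}B_iD_i,\qquad H(Z)=\max_{0\le\tau\le t}D_Z(\tau).$$
A nonempty proper set $Z$ is *separated* at time $\tau$ if $D_i(\tau)>D_k(\tau)+C_1\gamma$ for all $i\in Z$ and $k\notin Z$. No set is separated at time 0. Let $\tau$ attain $H(Z)$, and let $\tau'\le\tau$ be the last time at which $Z$ is not separated.

Let $J$ be the set of types that $y$ gives only to $Z$, so that $\sum_{j\in J}s_jp_j\le B(Z)$. By (9), in a nonexceptional round $r\in[\tau'+2,\tau]$, the set $Z$ can win only a type in $J$. In such a round, $D_Z$ increases by at most
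$$p_{j(r)}\mathbb 1[j(r)\in J]-B(Z)+C|o_r|.$$
In any other round it increases by at most $C$. Summing, and using $\mathcal G$ and (6), gives $H(Z)\le D_Z(\tau')+C(K+S_t)$.

At time $\tau'$, choose $i\in Z$ and $k\notin Z$ with $D_i-D_k\le C_1\gamma$. For $\lambda=B_k/(B_i+B_k)$, we have the identity
$$D_Z=\lambda D_{Z-i}+(1-\lambda)D_{Z+k}+\lambda B_i(D_i-D_k).$$
Thus, with $\Gamma=C(\gamma+K+S_t)$,
$$H(Z)\le\lambda H(Z-i)+(1-\lambda)H(Z+k)+\Gamma .$$
We also have $\lambda B(Z-i)^2+(1-\lambda)B(Z+k)^2=B(Z)^2+B_iB_k$. Therefore the function $H(Z)+2\Gamma B(Z)^2/\min_aB_a^2$ cannot attain its maximum at a nonempty proper set.

Now $H(\emptyset)=0$, and $H\le CS_t$ on the full set by Lemma 4. So $H(\{i\})\le C\Gamma$ for each $i$, which bounds $D_i(t)$ from above. Lemma 4 also gives $\sum_iB_iD_i(t)\ge-CS_t$, which then bounds $D_i(t)$ from below. ∎

### C.3 Proof of Lemma 1

Take $\gamma=L^{1/3}t^{2/3}$. By (6), $K\le9nm\gamma$. With $Q_t=\tau_0+L^{1/3}t^{2/3}$, Lemma 5 gives
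$$\|U(t)-tu^*\|+\|u(N(t))-tu^*\|+t\|\beta(t+1)-\beta^*\|\le CQ_t.\tag{10}$$
Here we used that $\beta(t+1)$ is Lipschitz in $\tilde U(t)/t$, that $S_t\le Q_t$ for $t\ge L$, and that (10) is trivial for $t<L$. Now set $t=T$ and apply (7). ∎

### C.4 Proof of Theorem 3

Lemma 1 gives $\mathbb EX\le CT^{1/3}L^{2/3}$.

**(a)** Combine this with (1), Lemma 4 and (7).

**(b), upper bound.** Suppose a pair $e$ with gap $\Delta>0$ is played in round $t+1>\tau_0$. It outbids a tie, so (10) gives $\Delta\le C(Q_t/t+o_{t+1})$. For $t\ge t_\Delta=\lceil C'(\tau_0/\Delta+L/\Delta^3)\rceil$, with $C'$ large, this forces $o_{t+1}\ge c\Delta$. By (6),
$$N_e\le N_e(\min\{t_\Delta,T\})+CL/\Delta^2\le C_v(\tau_0+L).\tag{11}$$
Hence $\sum_e\Delta_e\mathbb EN_e\le C_vL^3$, and (1) gives the upper bound.

**(b), lower bound.** Let $e=(i,j)$ be an idle tie and $\varepsilon=(L/T)^{1/3}$. With probability $1-o(1)$, the event $\mathcal G$ holds, $\tau_0\le\sqrt T$, and
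$$\hat v_{e,N}\ge v_e-\tfrac14\sqrt{L/N}\quad\text{for all }N\le T.$$
Indeed, Hoeffding's maximal inequality on dyadic blocks shows that the last event fails with probability at most $CLT^{-1/16}$. On these events, (10) gives $\|\beta(t)-\beta^*\|\le C\varepsilon$ for all $t>T/2$.

Suppose that $N_e\le\kappa L/\varepsilon^2$ for a small constant $\kappa$. For large $T$, we then have $\tilde v_e(t)\ge v_e+\varepsilon/(4\sqrt\kappa)$ for all $t>T/2$. So agent $i$ bids at least $p_j+c\varepsilon/\sqrt\kappa-C\varepsilon$ on type $j$. The winning bid is at most $p_j+C\varepsilon+Co_t$.

If $\kappa$ is small enough, every arrival of type $j$ after $T/2$ therefore has $o_t>\varepsilon$. There are at least $s_jT/3$ such arrivals, whereas (6) allows only $9nmL/\varepsilon^2=o(T)$ rounds with $o_t>\varepsilon$. This contradiction shows that $N_e>\kappa T^{2/3}L^{1/3}$ with probability $1-o(1)$. Now apply (4).

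**(c)** Here $y_e>0$ on every tie. For a tie $e$ and $t\ge2\tau_0$, (8) and the last bound of Lemma 4 give
$$\frac{t}{L\sqrt{N_e(t)+1}}\le C_vS_t.$$
By (6), every round $r>2\tau_0$ that plays a tie thus has $r\,o_r\le\gamma:=C_vL^{3/2}S_T$. By (11), $K\le C_v(\tau_0+L)$. Lemma 5 and (7) give $\mathbb EX\le C_vL^5$, and (1) and (11) finish the proof.

**(d)** Let $F$ be the tie forest of the center. In this part, constants may depend on the center. By Lemma 3(a), for small $\rho$, every market in the ball has gaps at least $c$ outside $F$. Fix such a market, with optimal allocation $y$.

By Lemma 4, pairs outside $F$ are played at most $\min\{t,CS_t\}\le CQ_t$ times by round $t$. Apply Lemma 3(c) and (10) to the restriction of $N(t)-ty$ to $F$. It follows that every pair with a positive gap $\Delta$ has $N_e(t)\le CQ_t$.

The AM–GM inequality gives $Q_{t_\Delta}\le C(\tau_0+L/\Delta^2)$. Using the first inequality of (11),
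$$\Delta N_e\le C\tau_0+C\min\{\Delta L^{1/3}T^{2/3},\,L/\Delta\}\le C(\tau_0+T^{1/3}L^{2/3}).$$
Conclude with (1) and (7). ∎

## D Proofs on ItT

Let $\mathcal G^+$ be the event that $\mathcal G$ holds and $v^+\ge v$ at all times. By Chernoff's inequality, the upper bound computed from $r$ samples fails with probability at most $1/(Tr^2)$. So $\mathcal G^+$ has probability at least $1-C/T$.

On $\mathcal G^+$, Pinsker's inequality shows that a pair with $N$ samples has $v_e^+\le v_e+3\sqrt{L/N}$. Moreover, Steps 1–3 end within $CL^2$ rounds and Step 4 ends within $Ct_0$ rounds. At least $t_k$ rounds precede epoch $k$.

### D.1 Identification

**Lemma 6.** *Fix $v$. For large $T$, on $\mathcal G^+$, Step 3 ends with $(\hat E,\hat P)=(E,P)$ and with $v_e^+\le\theta_e-\zeta/2$ for all $e\notin E$. The number $N'_e$ of plays of $e\notin E$ in Steps 1–3 satisfies $\mathbb E[N'_e\mathbb 1_{\mathcal G^+}]\le(\mu_e+o(1))L$, where $\mu_e=1/d(v_e,\theta_e)$ if $\theta_e<1$, and $\mu_e=0$ otherwise.*

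*Proof.* At the end of Step 3, we have $\hat E\subseteq A$, $v^+-v\le\eta$ on $A$, and $\|\hat s-s\|\le\eta$. Pairs outside $A$ are not ties of $(v^+,\hat s)$. By the KKT conditions, lowering them to their true values changes neither $\check u$ nor $\check\theta$. Lemma 3(a) therefore places these within $C\sqrt\eta=o(\zeta)$ of $u^*$ and $\theta$.

So a pair outside $\hat E$ has $v_e\le v_e^+\le\theta_e-\zeta/2$. A pair in $\hat E$ has $v_e\ge\theta_e-2\zeta$, and is a tie when $T$ is large. Hence $\hat E=E$.

Any $y$ admissible in Step 3 has $\|u(y)-u^*\|\le2\zeta$. By Lemma 3(b), it puts at most $C_v\zeta<\sqrt\zeta$ on an idle tie. Conversely, take an optimal allocation with support $P$ and rescale its columns to $\hat s$. This is a witness for every pair of $P$. Hence $\hat P=P$.

For the last claim, fix $\gamma>0$. For $e\notin E$, let $n_e=\lceil(\mu_e+\gamma)L\rceil$, and choose $\theta'_e\in(v_e,\min\{1,\theta_e\})$ with $(\mu_e+\gamma)d(v_e,\theta_e')>1$. Let $\mathcal H$ be the event that

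- the estimates of Step 1 are within $\eta$ of $(v,s)$, and
- for each $e\notin E$, the upper bound computed from $n_e$ samples is at most $\theta_e'$.

By Hoeffding's inequality,
$$\mathbb P(\mathcal H^c)\le C\sqrt L\exp(-cL^{1/10})+C\exp(-c_{v,\gamma}L)=o(L^{-2}).$$

On $\mathcal H\cap\mathcal G^+$, Lemma 3(a) gives $\hat\theta=\theta+o(\zeta)$ and $A=E$. Each $e\notin E$ stops being open after at most $n_e$ samples, with $v_e^+\le\hat\theta_e-2\zeta$. The market with values $v^+$ on $E$, true values elsewhere, and distribution $\hat s$ has thresholds $\hat\theta+o(\zeta)$. Raising the remaining entries to $v^+$ leaves them more than $\zeta$ below these thresholds, so the thresholds do not change. Thus Step 2 is not repeated, and $N'_e\le n_e$.

On $\mathcal G^+\setminus\mathcal H$, we have $N'_e\le CL^2$. Let $\gamma\downarrow0$. ∎

### D.2 Tracking

**Lemma 7.** *Suppose some optimal $y$ has $y_e\ge\kappa>0$ on $P$. Suppose that on $\mathcal G^+$, Step 4 starts within $CL^2$ rounds with $(\hat E,\hat P)=(E,P)$, and that the test is omitted. For $T\ge C_\kappa$, there is an event $\mathcal E\subseteq\mathcal G^+$ of probability at least $1-C_\kappa/T$ on which Steps 4–5 play only ties, and each pair of $P$ has at least $c_\kappa t_k$ samples before epoch $k$. Moreover, $\mathbb E[X\mathbb 1_{\mathcal E}]\le C_\kappa$.*

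*Proof.* Let $\xi_k=\max_{e\in P}|\hat v_e-v_e|+\|\hat s-s\|$ at the start of epoch $k$. On $\mathcal G^+$, $\xi_k\le C\sqrt{L/t_0}=o(1)$. The prices in Step 5(a) are Lipschitz in $(\hat v,\hat s)$ and equal $p$ at $(v,s)$. Hence $\hat s_j\hat p_j=s_jp_j+O(\xi_k)$, and these errors sum to zero on each component of $P$.

Start from the matrix $(p_jy_{ij})$ and route the errors along the spanning trees. This gives a feasible $b$ with entries at least $c\kappa$ on $P$. So Step 5(b) is feasible, and $x_e\ge c\kappa$ on $P$. Chernoff's inequality in each epoch now gives the event $\mathcal E$.

Since $v_{ij}=p_j/\beta_i^*$ on $P$, the expected utility per round in epoch $k$ is
$$\sum_js_jv_{ij}x_{ij}=\frac1{\beta_i^*}\sum_jb_{ij}\frac{s_jp_j}{\hat s_j\hat p_j}=u_i^*+O(\xi_k).\tag{12}$$
On $\mathcal E$, the error $\xi_k$ is at most
$$\bar\xi_k=\max_e\sup_{N\ge c_\kappa t_k}|\hat v_{e,N}-v_e|+\sup_{t\ge t_k}\|a(t)/t-s\|+C/t_k .$$
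Sample means form a reverse martingale, so Doob's inequality gives $\mathbb E\bar\xi_k^2\le C_\kappa/t_k$.

On $\mathcal E$, we have $\|U-Tu^*\|\le Ct_0+C\sum_kt_k\bar\xi_k+\|M\|$, where the sum is over $t_k\le T$ and $M$ is a sum of $T$ bounded martingale differences. Since $\sum_k\sqrt{t_k}\le C\sqrt T$, Minkowski's inequality bounds the root mean square of the right side by $C_\kappa\sqrt T$. ∎

### D.3 Proof of Theorem 4

**(a)** By Lemmas 6 and 7 and (1), it suffices to show that for large $T$ the test passes in every epoch on $\mathcal E$. Let $\alpha_k=\sqrt{L/t_k}$. At the start of epoch $k$:

- $|v_e^\pm-v_e|\le C_v\alpha_k$ on $P$;
- $v_e^+-v_e\le3\alpha_0$ on $E\setminus P$;
- $v_e^+\le\theta_e-\zeta/2$ outside $E$.

By (12), the second term of the test is at least $W-C_v\alpha_k$.

For the first term, let $y$ be optimal for $(v^+,s)$, with $v^+$-utilities $u^+$, and put $z=\|u^+-u^*\|$. Let $I$ be the mass of $y$ on idle ties, and $I'$ its mass outside $E$. Since $\langle\beta^*,u^+\rangle-1=\sum_{i,j}y_{ij}\beta_i^*(v_{ij}^+-\theta_{ij})$, inequality (3) gives
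$$\log f(u^+)-\log W\le C_v\alpha_k+C\alpha_0I-c\zeta I'-cz^2 .$$
Lemma 3(b) gives $I\le C_v(z+\alpha_0+I')$. Because $\alpha_0=o(\zeta)$, the right side is at most
$$C_v(\alpha_k+\alpha_0^2)\le C_vL/\sqrt{t_k}.$$
Replacing $s$ by $\hat s$ changes $W(v^+,s)$ by at most $C\alpha_k$. So the test passes.

**(b)** The function $f$ is concave and homogeneous of degree one, hence superadditive. The regret is therefore at most the sum of the regrets of consecutive segments. On $\mathcal G^+$, Steps 1–4 cost at most $C\sqrt T$. A final DA-UCB segment costs at most $C\sqrt{TL}$ in expectation, by Theorem 3(a).

Consider an epoch that passes the test, with expected utility vector $u$ per round. On $\mathcal G^+$, we have $v^-\le v\le v^+$ and $\|\hat s-s\|\le C\alpha_k$. Hence, for large $T$,
$$f(u)\ge W-CL^2/\sqrt{t_k}\ge W/2.$$
So each $u_i\ge c$, and $f$ is Lipschitz near $u$.

With probability $1-O(1/T)$, every epoch of length $t\ge\sqrt T$ has realized utility within $C\sqrt{tL}$ of $tu$. Such an epoch costs at most $CL^2\sqrt{t_k}$. A shorter final epoch costs at most $\sqrt T$. Summing over $k$ gives $CL^2\sqrt T$.

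**(c)** By Lemma 3(a), for small $\rho$, every market in the ball has all its ties in the forest $E$. By Lemma 3(a) and (c), its optimal allocation is within $C\sqrt\rho$ of that of $v$, which is positive on $E$. So throughout the ball, the ties are exactly $E$ and the optimal allocation is at least some fixed $\kappa>0$ on them. Lemma 7 and (1) give regret at most $C_\kappa$. ∎
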